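\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\Hr}{H^{\mathrm{row}}}
\newcommand{\Hs}{H^{\mathrm{sh}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The R\'enyi entropy law fails for run-length encoded images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For suitably mixing sources, Rousseau showed that the longest common substring of two run-length encoded sequences grows like $2\log n/H_2(f_*\mu)$, where $H_2(f_*\mu)$ is the R\'enyi entropy of the encoded source. For images of dimension $d\ge2$ encoded row by row, the corresponding prediction for the volume of the largest common cube is $2d\log n/H_2(f_*\mu)$. For exponentially $\alpha$-mixing fields in which long runs are exponentially rare, we prove the lower bound with $2d-2$ in place of $2d$. This is optimal, and there is no upper bound of this form: every constant in $[2d-2,\infty)$ is attained by an exponentially mixing Markov field. For positive Markov fields satisfying $\alpha$- and $\psi$-mixing conditions, we find the correct law. It is the maximum of a bulk term and a term produced by the left margin of the image. For independent symmetric binary Markov columns, we compute it from Onsager's formula and obtain a phase transition.
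\end{abstract}

\maketitle

\section{Introduction}

Run-length encoding (RLE) replaces each maximal block of equal letters by the letter and the length of the block. On a picture, such as a fax page, it acts on each row separately. This has a side effect with no counterpart for a single sequence. The two rows
\[
\begin{array}{l}0000011100001100\\ 0010011100001100\end{array}
\qquad\text{become}\qquad
\begin{array}{l}(0,5)(1,3)(0,4)(1,2)(0,2)\\ (0,2)(1,1)(0,2)(1,3)(0,4)(1,2)(0,2),\end{array}
\]
so one pixel has displaced all the later entries of the second row. We study what this loss of alignment does to pattern matching.

For two independent sequences of length $n$ from the same source $\mu$, the longest common substring has length about $2\log n/H_2(\mu)$, where $H_2$ is the R\'enyi entropy. This is due to Arratia and Waterman \cite{AW} for independent letters and Markov chains, and to Barros, Liao and Rousseau \cite{BLR} under mixing conditions. Coutinho, Lambert and Rousseau \cite{CLR} considered sequences transformed by an encoder $f$, for which $\mu$ is replaced by the pushforward $f_*\mu$. The run-length encoder falls outside their assumptions and was treated by Rousseau \cite{R}. He assumed that long runs are exponentially rare and that the source is exponentially $\alpha$-mixing or polynomially $\psi$-mixing. If $H_2(f_*\mu)$ exists and is positive, he obtained the almost sure equivalent $2\log n/H_2(f_*\mu)$. In particular, the non-stationarity of $f_*\mu$ does not affect the answer.

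In dimension $d$, Darling and Waterman \cite{DW} proved that two unencoded i.i.d.\ arrays of side $n$ have a largest common cube of volume about $2d\log n/H_2(\mu)$. Let $M_n$ be the side of the largest common cube of two RLE images. The two theorems together suggest that
\begin{equation}\label{naive}
\frac{M_n^d}{\log n}\longrightarrow\frac{2d}{H_2(f_*\mu)}.
\end{equation}
Images and volumetric data are among the motivations given in \cite{R}, although that paper makes no claim for $d\ge2$. We determine exactly how much of \eqref{naive} is true.

Under the analogues of the run and $\alpha$-mixing hypotheses of \cite{R}, the lower bound holds with $2d-2$ in place of $2d$ (Theorem~\ref{thlow}). Every constant in $[2d-2,\infty)$ occurs for some exponentially mixing Markov field (Theorem~\ref{thsharp}). Thus neither the upper nor the lower bound of \cite{R} extends to images in the form \eqref{naive}.

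For exponentially $\alpha$-mixing positive Markov fields, we then determine $M_n$ up to $O(\log\log n)$ (Theorem~\ref{thmain}). With a further condition of $\psi$-mixing type, this gives
\[
\frac{M_n^d}{\log n}\longrightarrow\max\left\{\frac{2d}{\Hr},\frac{2d-2}{\Hs}\right\}\quad\text{almost surely}.
\]
Here $\Hr$ is the R\'enyi entropy of one encoded row. The quantity $\Hs$ is the smallest R\'enyi entropy that can be obtained by sliding the rows against each other before encoding.

The two terms have a simple origin. After $i$ runs, neighbouring rows have drifted apart by about $\sqrt i$ pixels. Hence, for almost all of the $n^{2d}$ pairs of positions, the rows of a cube are effectively independent. Their dependence is felt only near the left margin, which offers $n^{2d-2+o(1)}$ pairs of positions. The entropy $H_2(f_*\mu)$ is computed at the margin, so it describes only these exceptional positions. In Section~\ref{extwo} we compute both terms for a binary family and show that each can dominate.

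The closest phenomenon that we know is the maximum of an annealed and a quenched term found by Gou\"ezel, Rousseau and Stadlbauer \cite{GRS} for random dynamical systems. There too, a thin set of pairs of positions competes with all the others. In their work that set comes from a shared environment, while here the sources are independent and stationary and the encoder creates it. An earlier phase transition in matching, for two different sources, is in \cite{AW2}.

We use first and second moments, as do \cite{BLR,R}. The additional difficulty is to control the exact positions of runs in a growing number of dependent rows, conditionally on rare patterns. For this we combine two classical devices: conditioning a Gibbs field outside a sparse set \cite{DT}, and extracting a Bernoulli part from a sum \cite{McD}.

\section{Largest common cube for RLE images}

Fix $d\ge2$ and a finite alphabet $\A$ with at least two letters. Sites, or pixels, are written $(t,r)\in\Z\times\Z^{d-1}$, and $r$ is the \emph{row} of the site. Distances are in the supremum norm, and intervals of coordinates consist of integers. Let $X,Y$ be independent random fields with the same stationary law $\mu$ on $\A^{\Z^d}$. Their joint law is $\PP$. We write $\F_\Lambda$ for the $\sigma$-algebra generated by the pixels in $\Lambda$.

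\begin{definition}
Let $\mathcal B=\A\times\{1,2,\dots\}$. For $i\ge0$, let $f(X)_{i,r}\in\mathcal B$ be the letter and the length of run number $i$ of the sequence $(X_{t,r})_{t\ge0}$, the first run having number $0$. We define $M_n$ as the largest $k$ for which there are $u,v\in[0,n-k]^d$ with
\[
f(X)_{u+w}=f(Y)_{v+w}\qquad\text{for all }w\in[0,k)^d.
\]
\end{definition}

Under our hypotheses all runs are almost surely finite. Put $Q_k=[0,k)^{d-1}$. For $\bt=(t_r)\in\Z^{Q_k}$, let $V_\bt=V_\bt(X)$ be the array whose row $r\in Q_k$ lists the first $k$ runs of $(X_{t,r})_{t\ge t_r}$. Set
\[
Z_k(\bt)=\sum_\omega\mu(V_\bt=\omega)^2=\PP\big(V_\bt(X)=V_\bt(Y)\big),\qquad Z_k^*=\sup_\bt Z_k(\bt).
\]
Thus $Z_k(\bz)=\sum_\omega f_*\mu(\omega)^2$, where $\omega$ ranges over the cylinders on $[0,k)^d$. For $w\in\mathcal B^k$, let $q(w)$ be the probability that a given encoded row begins with $w$, and put $z_k=\sum_wq(w)^2$.

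\begin{definition}
The R\'enyi entropy of the pushforward, the row entropy and the sheared entropy are
\[
H_2(f_*\mu)=\lim_k\frac{-\log Z_k(\bz)}{k^d},\qquad \Hr=\lim_k\frac{-\log z_k}{k},\qquad \Hs=\lim_k\frac{-\log Z_k^*}{k^d},
\]
when these limits exist. We also put $\overline H_2(f_*\mu)=\limsup_k\,(-k^{-d}\log Z_k(\bz))$.
\end{definition}

We use four hypotheses. In the second and third, $\Lambda,\Lambda'$ are arbitrary finite nonempty sets, $A\in\F_\Lambda$ and $B\in\F_{\Lambda'}$. The constants $C,c,C_0$ are positive.
\begin{itemize}
\item[(A)] $\mu(X_{1,0}=\dots=X_{m,0})\le Ce^{-cm}$ for all $m\ge1$.
\item[($\alpha$)] $|\mu(A\cap B)-\mu(A)\mu(B)|\le C|\Lambda||\Lambda'|e^{-c\dist(\Lambda,\Lambda')}$.
\item[($\psi$)] $\frac12\mu(A)\mu(B)\le\mu(A\cap B)\le2\mu(A)\mu(B)$ whenever $\dist(\Lambda,\Lambda')\ge C_0\log(2|\Lambda|)$.
\item[(M)] $\mu$ is a \emph{positive Markov field}. That is, there are an integer $R\ge1$ and $\eta>0$ with two properties. For finite $\Lambda$, the law of $X_\Lambda$ given $\F_{\Lambda^c}$ depends only on the pixels within distance $R$ of $\Lambda$. Given all other pixels, a pixel takes each value with probability at least $\eta$.
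\end{itemize}
Hypothesis (A) is that of \cite{R}, and it follows from (M). Hypothesis ($\psi$) is a form of ratio weak mixing \cite{Al}. Every Gibbs measure of a translation-invariant, real-valued, finite-range interaction satisfies (M).

We begin with the part of \eqref{naive} that needs no Markov property.

\begin{theorem}\label{thlow}
If \textup{(A)} and \textup{($\alpha$)} hold, then almost surely
\[
\liminf_{n\to\infty}\frac{M_n^d}{\log n}\ge\frac{2d-2}{\overline H_2(f_*\mu)}.
\]
\end{theorem}

The constant cannot be raised, and no constant gives an upper bound.

\begin{theorem}\label{thsharp}
For every $\tau\in[2d-2,\infty)$ there is a field on a finite alphabet satisfying all four hypotheses, for which $H_2(f_*\mu)$ exists in $(0,\infty)$ and almost surely
\[
\lim_{n\to\infty}\frac{M_n^d}{\log n}=\frac{\tau}{H_2(f_*\mu)}.
\]
For $\tau\le2d$ the alphabet can be taken binary.
\end{theorem}

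To state the correct law, define
\[
\Phi_n(k)=\max\big\{n^{2d}z_k^{\,k^{d-1}},\ n^{2d-2}Z_k^*\big\},\qquad \kappa_n=\max\{k\ge1:\Phi_n(k)\ge1\}.
\]

\begin{theorem}\label{thmain}
Assume \textup{(M)} and \textup{($\alpha$)}. Then $\kappa_n$ is of order $(\log n)^{1/d}$, and almost surely
\begin{equation}\label{fine}
M_n=\kappa_n+O(\log\log n).
\end{equation}
If \textup{($\psi$)} also holds, then the three entropies exist in $(0,\infty)$, and almost surely
\begin{equation}\label{law}
\lim_{n\to\infty}\frac{M_n^d}{\log n}=\max\left\{\frac{2d}{\Hr},\frac{2d-2}{\Hs}\right\}.
\end{equation}
\end{theorem}

\begin{remark}[Ising images]
Estimate \eqref{fine} applies to the plus state of the nearest-neighbour ferromagnetic Ising model at every positive non-critical temperature. Indeed, Newman's inequality \cite{N} bounds the left side of \textup{($\alpha$)} by $\sum_{u\in\Lambda,v\in\Lambda'}\operatorname{cov}(X_u,X_v)$. These covariances decay exponentially, by \cite{DGR} and the earlier results recalled there.
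\end{remark}

Theorems~\ref{thlow} and~\ref{thmain} are proved in Section~\ref{secproof}. Theorem~\ref{thsharp} comes from applying Theorem~\ref{thmain} to the following examples.

\section{Examples}

\subsection{Bernoulli fields}\label{exiid}
Suppose that the pixels are i.i.d.\ and that every letter has positive probability. Then $Z_k(\bt)=z_k^{\,k^{d-1}}$ for every $\bt$. The three entropies coincide, and \eqref{law} reduces to \eqref{naive}.

\subsection{Markov columns}
Let $P$ be a stochastic matrix on $\A$ with positive entries and stationary vector $\nu$. Under $\mu_P$, the lines parallel to the second axis, called columns, carry independent stationary Markov chains with matrix $P$. Each row is then i.i.d., and (M) holds with $R=1$.

Let $x,x'$ be configurations on sets $\Lambda,\Lambda'$ at distance $m\ge1$. Write out their probabilities along each column. After cancellation, the ratio $\mu_P(x,x')/(\mu_P(x)\mu_P(x'))$ is a product of at most $4|\Lambda|$ factors $(P^l(a,b)/\nu(b))^{\pm1}$ with $l\ge m$. Its logarithm is therefore $O(|\Lambda|e^{-cm})$, which gives ($\alpha$) and ($\psi$).

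Hence $M_n^d/\log n\to\tau(P)/H_2(f_*\mu_P)$ almost surely, where
\[
\tau(P)=H_2(f_*\mu_P)\max\left\{\frac{2d}{\Hr},\frac{2d-2}{\Hs}\right\}.
\]

\begin{lemma}\label{lemcont}
The three entropies, and hence $\tau(P)$, are continuous on the set of positive stochastic matrices on $\A$.
\end{lemma}

This lemma and Proposition~\ref{propising} below are proved in Section~\ref{seccol}.

\subsection{Markov columns with two states}\label{extwo}
Take $\A=\{-1,1\}$ and $P(a,b)=(1+\theta ab)/2$, with $0\le\theta<1$. The rows are fair coin sequences, so $\Hr=\log3$ by \cite[Section 3.1]{R}. For $s\ge0$, let
\begin{multline}\label{ons}
F_\theta(s)=\frac s2-\log2+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\Big[(1+6\theta^2+\theta^4)\cosh s\\
-(1-\theta^2)^2\sinh s\cos u-4\theta(1+\theta^2)\cos v\Big]\,du\,dv.
\end{multline}

\begin{proposition}\label{propising}
The function $F_\theta$ has a unique zero $s(\theta)>0$, and
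\[
H_2(f_*\mu_P)=\Hs=s(\theta).
\]
The map $\theta\mapsto s(\theta)$ is a continuous decreasing bijection from $[0,1)$ onto $(0,\log3]$.
\end{proposition}

Define $\theta_d\in(0,1)$ by $s(\theta_d)=(1-1/d)\log3$. Theorem~\ref{thmain} gives, almost surely,
\[
\lim_{n\to\infty}\frac{M_n^d}{\log n}=
\begin{cases}2d/\log3,&0\le\theta\le\theta_d,\\ (2d-2)/s(\theta),&\theta_d\le\theta<1.\end{cases}
\]
Up to $\theta_d$, the correlation between rows has no effect on the limit. From $\theta_d$ on, Theorem~\ref{thlow} is an equality. The prediction \eqref{naive} fails for every $\theta>0$.

\subsection{Markov columns with more than two states}\label{exmany}
Let $\A$ be the disjoint union of two classes $\A_1$ and $\A_2$, with $|\A_1|=2$ and $|\A_2|=N\ge3$. At each step the chain keeps its class with probability $1/N$ and switches class otherwise. It then chooses a uniform letter in the resulting class.

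Each letter of $\A_1$ has stationary probability $1/4$. A word alternating these two letters gives $z_k\ge16^{-k-1}$, so $\Hr\le\log16$.

Now consider the matrix $(P(a,b)^2)$. A row indexed by $\A_1$ has sum at most $2/N$. A row indexed by $\A_2$ has mass at most $1/2$ on $\A_1$ and mass $N^{-3}$ on $\A_2$. All row sums of the square of this matrix are therefore at most $2/N$. Thus two independent columns agree on $k$ consecutive sites with probability at most $(2/N)^{\lfloor(k-1)/2\rfloor}$.

The equality $V_\bz(X)=V_\bz(Y)$ forces $X=Y$ on $[0,k)^d$. It follows that
\[
H_2(f_*\mu_P)\ge\frac12\log\frac N2,\qquad \tau(P)\ge\frac{d\log(N/2)}{\log16}.
\]

\begin{proof}[Proof of Theorem~\ref{thsharp}]
In Section~\ref{extwo} we have $\tau(P)=\max\{2d\,s(\theta)/\log3,\,2d-2\}$, which takes every value in $[2d-2,2d]$. Given $\tau>2d$, choose $P$ as in Section~\ref{exmany} with $\tau(P)>\tau$. Join $P$ by a segment to the matrix with constant entries. The value at that matrix is $2d$, by Section~\ref{exiid}. By Lemma~\ref{lemcont}, the value $\tau$ is taken on the segment.
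\end{proof}

\section{Proof of the main results}\label{secproof}

\subsection{The general lower bound}\label{secgen}
In Sections~\ref{secgen}--\ref{seclem}, we assume (A) and ($\alpha$), $n$ is large, and $k=k(n)$ satisfies
\[
\lambda_1\log n\le k^d\le\lambda_2\log n
\]
for fixed $\lambda_1,\lambda_2>0$. Constants $c,C>0$ may depend on $\mu,d,\lambda_1,\lambda_2$ and may change from line to line. Put
\[
Q=Q_k,\qquad K=k^{d-1},\qquad g=\lceil\log^2n\rceil,\qquad L=g^K.
\]
Then $L=n^{o(1)}$, while $g$, $e^{k}$ and $e^{K}$ are all $L^{o(1)}$. A quantity is \emph{negligible} if it is $O(e^{-c\log^2n})$ for some $c>0$. It remains negligible after multiplication by $\exp(o(\log^2n))$.

Let $T_r(i)$ be the position at which run number $i$ of row $r$ starts, and let $\bT(i)=(T_r(i))_{r\in Q}$. The encoded cube of side $k$ with corner $(i,0)$ is
\[
W_i=V_{\bT(i)}.
\]

Call an encoded word or array \emph{short} if all its run lengths are at most $g$. There are at most $(|\A|g)^{k^d}=\exp(o(\log^2n))$ short arrays. By (A), the probability that $V_\bt$ is not short is negligible, uniformly in $\bt$. For short $\omega$, the event $\{V_\bt=\omega\}$ depends only on the pixels in
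\[
\Lambda(\bt)=\bigcup_{r\in Q}[t_r,t_r+kg]\times\{r\},\qquad |\Lambda(\bt)|=o(g^2).
\]

All our lower bounds on $M_n$ come from the next lemma.

\begin{lemma}\label{lemmatch}
Fix $a\ge1$. Let $I\subset[0,n-k]$, let $\Omega$ be a finite set of arrays, and let $p:\Omega\to[n^{-3d},1]$. For $i\in I$ and $\omega\in\Omega$, let $E_{i,\omega}\subset\{W_i=\omega\}$ be an event in $\F_{[0,n^2]\times Q}$. Suppose that
\[
L^{-a}p(\omega)\le\mu(E_{i,\omega})\le L^ap(\omega),\qquad
\mu(E_{i,\omega}\cap E_{i',\omega'})\le L^ap(\omega)p(\omega')\quad(i\ne i').
\]
If $n^{2d-2}|I|^2\sum_\Omega p(\omega)^2\ge L^{20a}$, then $\PP(M_n<k)$ is negligible.
\end{lemma}

\begin{proof}
Consider the strips $[0,n^2]\times(Q+v)$ with $v\in(k+g)\Z^{d-1}$ and $Q+v\subset[0,n)^{d-1}$. There are at least $(n/3g)^{d-1}$ of them, at mutual distances greater than $g$. Form $\lceil L^{9a}\rceil$ disjoint groups, each containing $N_0\ge n^{d-1}L^{-10a}$ strips.

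Fix a group and put $N=N_0|I|$. Let $N_\omega(X)$ count the pairs consisting of a strip of the group and an index $i\in I$ for which the corresponding translate of $E_{i,\omega}$ occurs. The assumptions, together with ($\alpha$) for distinct strips, give
\[
\E N_\omega\ge L^{-a}Np(\omega),\qquad
\E (N_\omega N_{\omega'})\le2L^{2a}\big(N^2p(\omega)p(\omega')+Np(\omega)\mathbf 1_{\omega=\omega'}\big).
\]
Let $\Sigma=\sum_\omega N_\omega(X)N_\omega(Y)$ and $m=N^2\sum_\omega p(\omega)^2\ge1$. Since $X$ and $Y$ are independent,
\[
\E\Sigma\ge L^{-2a}m,\qquad \E\Sigma^2=\sum_{\omega,\omega'}\big(\E (N_\omega N_{\omega'})\big)^2\le8L^{4a}(m^2+m).
\]
The Cauchy--Schwarz inequality gives $\PP(\Sigma>0)\ge L^{-8a}/16$. On this event $M_n\ge k$.

The bound ($\alpha$) extends to covariances of $[0,1]$-valued functions. Conditioning on $Y$ then shows that the pair $(X,Y)$ satisfies ($\alpha$) with $2C$ in place of $C$. Apply this to the groups one after another. Up to a negligible term, the probability that $\Sigma=0$ in every group is at most $\exp(-L^a/16)$. This is negligible because $L\ge g$.
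\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlow}]
Let $0<\lambda<(2d-2)/\overline H_2(f_*\mu)$ and $k=\lfloor(\lambda\log n)^{1/d}\rfloor$. Then $n^{2d-2}Z_k(\bz)\ge n^c$. Take $I=\{0\}$, $E_{0,\omega}=\{W_0=\omega\}$ and $p(\omega)=\mu(W_0=\omega)$. Let $\Omega$ consist of the short arrays with $p(\omega)\ge n^{-3d}$.

The other arrays contribute at most $n^{-3d}$, plus a negligible term, to $Z_k(\bz)$. So Lemma~\ref{lemmatch} applies. By the Borel--Cantelli lemma, almost surely $M_n\ge k$ for all large $n$. Finally let $\lambda$ increase to its upper bound.
\end{proof}

\subsection{Bulk and margin for Markov fields}
From now on we assume (M). For every configuration $x$ on a finite set $\Lambda$,
\begin{equation}\label{energy}
\eta^{|\Lambda|}\le\mu(X_\Lambda=x\mid\F_{\Lambda^c})\le(1-\eta)^{|\Lambda|}.
\end{equation}
A word of $k$ runs prescribes at least $k$ pixels, and $k+1$ alternating pixels prescribe such a word. Therefore
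\begin{equation}\label{rough}
\eta^{2k+2}\le z_k\le(1-\eta)^k,\qquad \eta^{(2k+2)k^{d-1}}\le Z_k(\bt)\le(1-\eta)^{k^d}.
\end{equation}
In particular $\kappa_n^d$ is of order $\log n$. Moreover, for every $k\ge1$,
\begin{equation}\label{decay}
\Phi_n(k+1)\le(1-\eta)^{k^{d-1}}\Phi_n(k).
\end{equation}
To see this, note that $Q_{k+1}\setminus Q_k$ contains at least $k^{d-2}$ rows. For the first term of $\Phi_n$, use $z_{k+1}\le z_k\le(1-\eta)^k$. For the second, a match of side $k+1$ implies a match of side $k$ on the rows of $Q_k$, and also agreement at $k$ specified pixels in each additional row. Apply \eqref{energy} to those pixels.

Write $\|W_i\|=(\sum_\omega\mu(W_i=\omega)^2)^{1/2}$. For an array $\omega$ with rows $\omega_r$, put
\[
\pi(\omega)=\prod_{r\in Q}q(\omega_r),\qquad \Omega_0=\{\omega:q(\omega_r)\ge z_k/2\text{ for all }r\in Q\}.
\]
The arrays in $\Omega_0$ are short, by \eqref{energy} and \eqref{rough}. The words with $q(w)<z_k/2$ contribute at most $z_k/2$ to $z_k$. Hence
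\begin{equation}\label{heavy}
\min_{\Omega_0}\pi(\omega)\ge(z_k/2)^K,\qquad\sum_{\Omega_0}\pi(\omega)^2\ge(z_k/2)^K.
\end{equation}

The next two lemmas are proved in Section~\ref{seclem}. The first says that, away from the margin, the rows behave independently up to powers of $L$. The second says that a given small displacement of the rows is not too unlikely, even in the presence of a rare pattern.

\begin{lemma}\label{lemup}
Let $i,i'\in[0,n-k]$.
\begin{itemize}
\item[(a)] $\|W_i\|\le L^C(Z_k^*)^{1/2}$.
\item[(b)] If $i\ge L$, then $\|W_i\|\le L^Cz_k^{K/2}$.
\item[(c)] If $i\ge L$ and $\omega\in\Omega_0$, then $\mu(W_i=\omega)\le L^C\pi(\omega)$. If also $i'-i\ge L$ and $\omega'\in\Omega_0$, then
\[
\mu(W_i=\omega,\ W_{i'}=\omega')\le L^C\pi(\omega)\pi(\omega').
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lemdown}
Let $g^8\le i\le n$, and suppose that $|\rho t_r-i|\le\sqrt i$ for all $r\in Q$, where $\rho=\mu(X_{0,0}\ne X_{1,0})\ge\eta$. If $\omega$ is short and $\mu(V_\bt=\omega)\ge n^{-4d}$, then
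\[
\mu\big(W_i=\omega,\ \bT(i)=\bt\big)\ge e^{-CK}i^{-K/2}\mu(V_\bt=\omega).
\]
\end{lemma}

We also record a consequence of ($\alpha$). Let $[w]_{t,r}$ be the event that the first $k$ runs of $(X_{s,r})_{s\ge t}$ form the word $w$. Take at most $2K$ short words $w_j$, and positions $t_j$ differing pairwise by more than $g^2$. For arbitrary rows $r_j$,
\begin{equation}\label{sep}
\mu\Big(\bigcap_j[w_j]_{t_j,r_j}\Big)-\prod_jq(w_j)\quad\text{is negligible}.
\end{equation}

\begin{proposition}\label{propthr}
There is a constant $C_1$ such that $\PP(M_n\ge k)\le L^{C_1}\Phi_n(k)$, and such that $\PP(M_n<k)$ is negligible whenever $\Phi_n(k)\ge L^{C_1}$.
\end{proposition}

\begin{proof}
The law of $f(X)$ is invariant under translations of the row index. A union bound, the Cauchy--Schwarz inequality and Lemma~\ref{lemup} give
\begin{equation}\label{first}
\PP(M_n\ge k)\le n^{2d-2}\Big(\sum_{i=0}^{n-k}\|W_i\|\Big)^2\le n^{2d-2}L^C\big(L(Z_k^*)^{1/2}+nz_k^{K/2}\big)^2.
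\end{equation}
This proves the first assertion. For the second we apply Lemma~\ref{lemmatch} in two cases. In both, the exponent $a$ does not depend on $C_1$.

\emph{The bulk: $n^{2d}z_k^K\ge L^{C_1}$.} Let $I$ be the set of multiples of $L$ in $[n/4,n/2]$. Take $\Omega=\Omega_0$, $p=\pi$ and
\[
E_{i,\omega}=\{W_i=\omega,\ T_r(i)\le n/\rho\text{ for all }r\in Q\}.
\]
By \eqref{heavy}, $p\ge n^{-3d}$. Lemma~\ref{lemup}(c) supplies the required upper bounds.

Consider the vectors $\bt$ with $|\rho t_r-i|\le\sqrt i$ whose coordinates differ pairwise by more than $g^2$. Choosing the coordinates successively shows that there are at least $i^{K/2}$ of them. For each, \eqref{sep} gives $\mu(V_\bt=\omega)\ge\pi(\omega)/2$. Summing Lemma~\ref{lemdown} over these vectors yields $\mu(E_{i,\omega})\ge e^{-CK}\pi(\omega)$. Since $|I|\ge n/(5L)$, \eqref{heavy} shows that Lemma~\ref{lemmatch} applies when $C_1$ is large.

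\emph{The margin: $n^{2d-2}Z_k^*\ge L^{C_1}$.} Choose $\bt^0$ with $Z_k(\bt^0)\ge Z_k^*/2$. Sort its coordinates, and divide the rows into clusters at the gaps that exceed $g^2$. Translate the clusters horizontally so as to reduce each such gap to $g^2$. Call the resulting vector $\bt$.

For short $\omega$, stationarity and ($\alpha$) show that $\mu(V_{\bt^0}=\omega)$ and $\mu(V_\bt=\omega)$ differ negligibly from the same product over clusters. Hence $Z_k(\bt)\ge Z_k^*/3$. The coordinates of $\bt$ lie in an interval of length $Kg^2\le g^3$. After a common translation, they satisfy $|\rho t_r-i|\le\sqrt i$ for $i=g^8$.

Take $I=\{g^8\}$, and let $\Omega$ consist of the short arrays with $\mu(V_\bt=\omega)\ge n^{-2d}$. They contribute at least $Z_k^*/4$ to $Z_k(\bt)$. Put $E_{i,\omega}=\{W_i=\omega,\bT(i)=\bt\}$ and $p(\omega)=\mu(E_{i,\omega})$. Since $i^{K/2}=L^4$, Lemma~\ref{lemdown} gives $p(\omega)\ge L^{-5}\mu(V_\bt=\omega)$. Again Lemma~\ref{lemmatch} applies when $C_1$ is large.
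\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
Let $k^\pm=\kappa_n\pm\lceil B\log\log n\rceil$. For either value of $k$, the corresponding $L$ satisfies $\log L\sim2\kappa_n^{d-1}\log\log n$. If the constant $B$ is large, \eqref{decay} gives
\[
\Phi_n(k^-)\ge L^{C_1},\qquad \Phi_n(k^+)\le L^{-C_1-1}.
\]
By Proposition~\ref{propthr} and the Borel--Cantelli lemma, almost surely $M_n\ge k^-$ for all large $n$. Also $\PP(M_n\ge k^+)\le(\log n)^{-2}$, so almost surely $M_n<k^+$ for all large powers $n$ of $2$.

Both $M_n$ and $\kappa_n$ are nondecreasing. Moreover, $\Phi_{2n}\le4^d\Phi_n$ and \eqref{decay} imply $\kappa_{2n}\le\kappa_n+1$ for large $n$. This proves \eqref{fine}.

Under ($\psi$), the three entropies exist by Lemma~\ref{lemexist} below. They lie in $(0,\infty)$ by \eqref{rough}. As $k\to\infty$,
\[
\log\Phi_n(k)=\max\big\{2d\log n-\Hr k^d,\ (2d-2)\log n-\Hs k^d\big\}+o(k^d).
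\]
Thus $\kappa_n^d/\log n$ converges to the right side of \eqref{law}, and \eqref{law} follows from \eqref{fine}.
\end{proof}

\begin{remark}[Position of the cube]
Assume \textup{(M)}, \textup{($\alpha$)} and \textup{($\psi$)}, and suppose that the second term in \eqref{law} is strictly the larger. For $k=k^-$ we then have $n^{2d-2}Z_k^*=n^{o(1)}$ and $n^{2d}z_k^K\le n^{-c}$. The pairs in \eqref{first} with at least one index $i\ge L$ contribute $o(1)$. Hence, with probability tending to one, every largest common cube lies within $n^{o(1)}$ of the left margin in both encoded images.
\end{remark}

\subsection{The positions of the runs}\label{seclem}
A \emph{change} is a pair of horizontally adjacent pixels with different letters. Let
\[
S_r(t,t')=\#\{s\in(t,t']:X_{s,r}\ne X_{s-1,r}\}.
\]
We first find independent binomial variables inside these counts.

Number the classes of $\Z^{d-1}$ modulo $R+1$ by $\iota(r)\in[0,(R+1)^{d-1})$. A \emph{domino} is a pair $D=\{(s,r),(s+1,r)\}$ with
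\[
s\equiv(R+2)\iota(r)\pmod{(R+2)(R+1)^{d-1}}.
\]
Distinct dominoes are at distance greater than $R$.

Suppose we are given a set $\Lambda$ with $|\Lambda|\le g^2$ and finitely many disjoint row intervals $(t,t']\times\{r\}$, each of length greater than $g^4$. In each interval, select the dominoes that avoid $\Lambda$ and satisfy $(s-1,s+2]\subset(t,t']$. There are at least $c(t'-t)$ of them. Let $\mathcal H$ be the $\sigma$-algebra of all pixels outside the selected dominoes, so that $\F_\Lambda\subset\mathcal H$. By (M), the variables $\xi_D=S_r(s-1,s+2)$ are independent given $\mathcal H$.

If the two horizontal neighbours of $D$ are equal, the patterns $aaaa$ and $abaa$ give $\xi_D=0$ and $\xi_D=2$. If they differ, the patterns $aabb$ and $abab$ give $\xi_D=1$ and $\xi_D=3$. In either case, the conditional law of $\xi_D$ gives mass at least $\eta^2$ to each of two values $e_D$ and $e_D+2$.

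We may therefore generate this law as follows. Mark each selected domino independently with probability $2\eta^2$. For a marked domino, choose between $e_D$ and $e_D+2$ by a fair coin. For an unmarked one, use the remaining part of the law, normalized. The count in an interval becomes
\begin{equation}\label{binom}
S_r(t,t')=U+2B-N.
\end{equation}
Here $N$ is the number of marked dominoes in the interval, $U$ is an integer, and $B$ is binomial with parameters $(N,1/2)$ given $\mathcal H,U,N$. Given $\mathcal H$, the counts in different intervals are independent.

\begin{proof}[Proof of Lemma~\ref{lemup}]
\emph{Step 1: an upper local bound.} Let $A\in\F_\Lambda$ with $|\Lambda|\le g^2$. For disjoint row intervals $(t_j,t_j']\times\{r_j\}$ and integers $l_j\ge1$, we claim that
\begin{equation}\label{anti}
\mu\big(A\cap\{S_{r_j}(t_j,t'_j)=l_j\text{ for all }j\}\big)\le\mu(A)\prod_j\frac{g^2}{\sqrt{l_j}}.
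\end{equation}
We may assume $l_j\le t_j'-t_j$. We may also discard the intervals of length at most $g^4$, since their factors are at least one. For any other interval, \eqref{binom} bounds each atom of the count, given $\mathcal H$, by $C\,\E(N+1)^{-1/2}\le C(t'_j-t_j)^{-1/2}$. Conditional independence proves \eqref{anti}.

\emph{Step 2: concentration.} Let $\mathcal G$ be the event that, in every row $r\in Q$, the first $n$ runs have length at most $g$ and
\begin{equation}\label{conc}
\big|T_r(i')-T_r(i)-(i'-i)/\rho\big|\le g^5\sqrt{i'-i}\qquad(0\le i<i'\le n).
\end{equation}
We show that $\mu(\mathcal G^c)$ is negligible. The condition on run lengths fails with negligible probability by (A). When it holds, $T_r(n)\le ng$.

For $0\le t<t+m\le ng$, divide the indicators in $S_r(t,t+m)$ into residue classes modulo $g+1$. Within one class they depend on pairs of pixels at mutual distance at least $g$. Each indicator has only two values, so repeated use of ($\alpha$) shows that their joint law is at negligible total variation distance from the product law. By Hoeffding's inequality, the sum over a class deviates from its mean by more than $g\sqrt m/2$ with negligible probability. Thus, outside an event of negligible probability,
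\[
|S_r(t,t+m)-\rho m|\le g^2\sqrt m
\]
for all these $t,m$ and all $r\in Q$. Taking $m=T_r(i')-T_r(i)$ and $l=i'-i$ gives $|l-\rho m|\le g^2\sqrt m$. Hence $\sqrt m\le2g^2\sqrt l/\rho$, and \eqref{conc} follows.

\emph{Step 3: one cube.} Part (a) is immediate for $i=0$. For $i\ge1$, let $\mathcal T_i$ be the set of $\bt$ with $|t_r-i/\rho|\le g^5\sqrt i$ for all $r$. Each coordinate has at most $3g^5\sqrt i$ possible values. The equality $\bT(i)=\bt$ implies $S_r(0,t_r)=i$ for all $r$. So \eqref{anti} gives
\[
\mu(\mathcal G\cap\{W_i=\omega\})\le(g^2/\sqrt i)^K\sum_{\bt\in\mathcal T_i}\mu(V_\bt=\omega),
\]
the left side being zero if $\omega$ is not short. By Minkowski's inequality,
\begin{equation}\label{mink}
\|W_i\|\le(g^2/\sqrt i)^K\sum_{\bt\in\mathcal T_i}Z_k(\bt)^{1/2}+\mu(\mathcal G^c).
\end{equation}
This proves (a). Here and below, negligible terms can be absorbed because $Z_k^*$, $z_k^K$ and $\min_{\Omega_0}\pi$ are at least $n^{-C}$.

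Now let $i\ge L$ and fix an order on $Q$. Call a coordinate of $\bt$ \emph{crowded} if it is within $g^2$ of an earlier coordinate. Given the earlier ones, a crowded coordinate has at most $2K(2g^2+1)\le3g^5$ possible values. So at most $(3g^5\sqrt i)^KL^{-|J|/2}$ vectors of $\mathcal T_i$ have a given set $J$ of crowded coordinates.

A match of all the rows implies a match of the uncrowded rows. By \eqref{sep}, these vectors therefore satisfy $Z_k(\bt)\le2z_k^{K-|J|}$. Summing over $J$ in \eqref{mink}, we obtain
\[
\|W_i\|\le2(3g^7)^Kz_k^{K/2}\big(1+(Lz_k)^{-1/2}\big)^K.
\]
By \eqref{rough}, $L^{1/2}z_k\ge g^{k/2}\eta^{2k+2}\ge2$. This proves (b).

\emph{Step 4: two cubes.} On $\mathcal G$ we have $\bT(i)=\bt\in\mathcal T_i$ and $\bT(i')=\bt'\in\bt+\mathcal T_{i'-i}$. Apply \eqref{anti} to $A=\{V_\bt=\omega,V_{\bt'}=\omega'\}$ and the $2K$ intervals $(0,t_r]$ and $(t_r,t_r']$. The pair $(\bt,\bt')$ contributes at most
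\[
\big(g^4/\sqrt{i(i'-i)}\big)^K\mu(A).
\]
List the $2K$ coordinates, those of $\bt$ first, and define crowded coordinates as before. At most $(9g^{10}\sqrt{i(i'-i)})^KL^{-|J|/2}$ pairs have crowded set $J$. For such a pair, drop the crowded words from $A$. Each of them has $q(w)\ge z_k/2$, so \eqref{sep} gives
\[
\mu(A)\le2\pi(\omega)\pi(\omega')(2/z_k)^{|J|}.
\]
The total contribution is at most
\[
2(9g^{14})^K\big(1+2/(L^{1/2}z_k)\big)^{2K}\pi(\omega)\pi(\omega')\le L^C\pi(\omega)\pi(\omega').
\]
The same count with $\bt$ alone bounds $\mu(W_i=\omega)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemdown}]
Let
\[
A=\{V_\bt=\omega,\ X_{t_r-1,r}\ne X_{t_r,r}\text{ for all }r\in Q\}.
\]
This event depends on the set $\Lambda=\Lambda(\bt)\cup\{(t_r-1,r):r\in Q\}$, which has at most $g^2$ elements. By \eqref{energy}, $\mu(A)\ge\eta^K\mu(V_\bt=\omega)\ge n^{-5d}$.

Put $S_r=S_r(1,t_r)$. Neither $A$ nor the $S_r$ involve the pixels $(0,r)$. A suitable value of the pixel $(0,r)$ makes $S_r(0,t_r)$ equal to $S_r$ or to $S_r+1$, as we wish. Hence
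\begin{equation}\label{parity}
\mu(W_i=\omega,\ \bT(i)=\bt)\ge\eta^K\mu\big(A\cap\{S_r\in\{i-1,i\}\text{ for all }r\in Q\}\big).
\end{equation}

We claim that $\E[(S_r-i)^2\mid A]\le Ci$. The variable $S_r-\rho(t_r-1)$ is a sum of centred indicators. At most $4g^3\le\sqrt i$ of them involve a pixel within distance $g$ of $\Lambda$. The sum of the others has second moment at most $Ci$, because their covariances are summable. Expanding the square and using ($\alpha$), we see that conditioning on $A$ changes this moment negligibly. Since $|\rho(t_r-1)-i|\le2\sqrt i$, the claim follows.

Use the domino construction for $\Lambda$ and the intervals $(1,t_r]\times\{r\}$. Put $v_r=\E[(S_r-i)^2\mid\mathcal H]$. By Markov's inequality, for a suitable $C$ the event
\[
A'=A\cap\Big\{\sum_rv_r\le CKi\Big\}\in\mathcal H
\]
has probability at least $\mu(A)/2$. We now work conditionally on $\mathcal H$, on $A'$.

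In the representation \eqref{binom} of $S_r$, Jensen's inequality gives $\E[(U-i)^2\mid\mathcal H]\le v_r$. With conditional probability at least $1/2$, we therefore have both
\[
(U-i)^2\le4v_r\qquad\text{and}\qquad ci\le N\le Ci.
\]
Exactly one $l\in\{i-1,i\}$ has the parity of $U-N$, and $|l-U|\le C\sqrt{Ki}<N$. We use the standard bound
\[
2^{-N}\binom Nb\ge(2N)^{-1/2}e^{-(2b-N)^2/N}\qquad(0<b<N)
\]
with $2b-N=l-U$. It yields
\[
\mu(S_r\in\{i-1,i\}\mid\mathcal H)\ge c\,i^{-1/2}e^{-Cv_r/i}.
\]
The $S_r$ are conditionally independent, and on $A'$ the product of these bounds is at least $e^{-CK}i^{-K/2}$. Integrating over $A'$ and using \eqref{parity} completes the proof.
\end{proof}

\subsection{Existence of the entropies}
Assume (M) and ($\psi$). From here on $k$ is a free parameter, unrelated to $n$, and we keep the notation $K=k^{d-1}$. For a set $\Omega$ of configurations on a finite set $\Lambda$, put
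\[
y(\Omega)=\sum_{x\in\Omega}\mu(x)^2=\PP(X_\Lambda=Y_\Lambda\in\Omega).
\]
Suppose that, for each $r\in Q_k$, every $x\in\Omega$ has at least $k$ changes in a row interval of $\Lambda$ starting at $(t_r,r)$. Then $x$ determines $V_\bt$, so
\begin{equation}\label{suff}
Z_k(\bt)\ge y(\Omega).
\end{equation}

We also need to glue configurations. Let $\Lambda_1,\dots,\Lambda_N$ be disjoint finite sets. Let $\Lambda_j'\subset\Lambda_j$ be subsets at mutual distance at least $C_0\log(2\max_j|\Lambda_j|)$. Apply ($\psi$) to the sets $\Lambda'_j$ one at a time, and \eqref{energy} to the remaining pixels. For any configurations $x_j$ on $\Lambda_j$, this gives
\begin{equation}\label{glue}
\Big|\log\mu(x_1,\dots,x_N)-\sum_j\log\mu(x_j)\Big|\le N\log2+|\log\eta|\sum_j|\Lambda_j\setminus\Lambda_j'|.
\end{equation}

\begin{lemma}\label{lemslice}
Let $b=\lfloor\sqrt k\rfloor$. For every $\bt\in\Z^{Q_k}$ there are sets $\Gamma_j\subset Q_k$, for $j\in\Z$, and integers $a_{j,r}\ge0$, for $r\in\Gamma_j$, with the following properties. The estimates are uniform in $\bt$ as $k\to\infty$.
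\begin{itemize}
\item[(i)] For each $r$, the set $\{j:r\in\Gamma_j\}$ is empty or is an interval starting at $\lceil t_r/b\rceil$. Also $b\sum_j|\Gamma_j|\le Ck^d$.
\item[(ii)] The numbers $\delta_r=k-\sum_ja_{j,r}$ are nonnegative, and $\sum_r\delta_r=o(k^d)$.
\item[(iii)] Let $\Omega_j$ be the set of configurations on $[0,b)\times\Gamma_j$ with exactly $a_{j,r}$ changes in each row $r$. Then
\[
Z_k(\bt)\le e^{o(k^d)}\prod_{j:\Gamma_j\ne\emptyset}y(\Omega_j).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The arrays with $\mu(V_\bt=\omega)\ge Z_k(\bt)/2$ contribute at least half of $Z_k(\bt)$. By \eqref{energy} and \eqref{rough}, their decoded row lengths $\ell_r$ satisfy
\begin{equation}\label{size}
\sum_r\ell_r\le Ck^d.
\end{equation}
Such an array is determined by its decoded configuration on $\bigcup_r[t_r,t_r+\ell_r)\times\{r\}$. This configuration has $k-1$ changes per row, and its probability is at least $\mu(V_\bt=\omega)$.

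A \emph{cell} is a set $[jb,(j+1)b)\times\{r\}$ contained in this region. The \emph{type} of the array consists of the lengths $\ell_r$ and the number of changes inside each cell. There are at most $(Ck^d)^Kb^{Ck^d/b}=e^{o(k^d)}$ types. Choose one with the largest contribution. Let $\Gamma_j$ be the set of rows having a cell of index $j$, and let $a_{j,r}$ be the number of changes in that cell.

Property (i) is clear. In row $r$, at most $2b$ pixels lie outside the cells, and at most $2b+\ell_r/b$ adjacent pairs are not contained in a cell. This proves (ii).

Each configuration on the cells comes from at most $|\A|^{2bK}=e^{o(k^d)}$ arrays of the chosen type. Apply \eqref{glue} to the blocks $[jb,(j+1)b)\times\Gamma_j$, removing the last
\[
\gamma=\lceil C_0\log(2k^d)\rceil
\]
pixels from each cell. The error is $O(\gamma\sum_j|\Gamma_j|)=o(k^d)$. This proves (iii).
\end{proof}

\begin{lemma}\label{lemexist}
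Under \textup{(M)} and \textup{($\psi$)}, the limits defining $H_2(f_*\mu)$, $\Hs$ and $\Hr$ exist.
\end{lemma}

\begin{proof}
Fix a large $k$ and a vector $\bt$, and apply Lemma~\ref{lemslice}. For $k'$ much larger than $k$, put $m=\lceil k'/k\rceil$ and $m'=\lfloor k'/(k+\gamma)\rfloor$.

Replace block $j$ by $m$ consecutive copies, occupying $[jmb,(j+1)mb)\times\Gamma_j$. Repeat the resulting region in $(m')^{d-1}$ translates of $Q_k$ inside $Q_{k'}$, at mutual distance greater than $\gamma$. Fill each copy of block $j$ with an arbitrary element of $\Omega_j$. By \eqref{glue} and (iii), the set $\Omega$ of configurations so obtained satisfies
\[
\log y(\Omega)\ge m(m')^{d-1}\big(\log Z_k(\bt)-o(k^d)\big).
\]

Each copy of row $r$ is a possibly empty interval starting at $mb\lceil t_r/b\rceil$, with at least $k'-m\delta_r$ changes. Extend it to the right by $m\delta_r+1$ alternating pixels. In each unused row of $Q_{k'}$, place $k'+1$ alternating pixels starting at $0$. Every row now has at least $k'$ changes.

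Each added pixel costs a factor no smaller than $\eta^2$ in $y(\Omega)$. As $k'\to\infty$, the number of added pixels divided by $(k')^d$ has upper limit at most
\[
k^{-d}\sum_r\delta_r+1-\Big(\frac k{k+\gamma}\Big)^{d-1},
\]
and this tends to zero as $k\to\infty$. Let $\bt'$ be the vector of starting points of the rows. By \eqref{suff},
\[
\liminf_{k'\to\infty}\frac{\log Z_{k'}(\bt')}{(k')^d}\ge\frac{\log Z_k(\bt)}{k^d}-\varepsilon_k,
\]
where $\varepsilon_k\to0$ does not depend on $\bt$.

Bound $Z_{k'}(\bt')$ by $Z_{k'}^*$, take the supremum over $\bt$, and then take the upper limit in $k$. This shows that $\Hs$ exists. If $\bt=\bz$ then $\bt'=\bz$, so $H_2(f_*\mu)$ exists as well. This proof and that of Lemma~\ref{lemslice} also apply to a single row, with $d=1$ and $K=1$. That gives the existence of $\Hr$.
\end{proof}

\subsection{The entropies of Markov columns}\label{seccol}

\begin{proof}[Proof of Lemma~\ref{lemcont}]
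The convergence $P^l(a,b)\to\nu(b)$ is locally uniform in the positive matrix $P$. So, given $\varepsilon>0$, every $P'$ close enough to $P$ satisfies $|\log((P')^l(a,b)/P^l(a,b))|\le\varepsilon$ for all $l\ge1$ and all $a,b$. The same holds for the stationary vectors. The probabilities of an event in $\F_\Lambda$ under $\mu_P$ and $\mu_{P'}$ then differ by a factor at most $e^{\varepsilon|\Lambda|}$.

By \eqref{size}, under either measure at least half of $Z_k(\bt)$ comes from events $\{V_\bt=\omega\}$ that depend on at most $Ck^d$ pixels. The constant $C$ is locally uniform in $P$. Hence the two values of $\log Z_k(\bt)$ differ by at most $2C\varepsilon k^d+\log2$, uniformly in $\bt$. The argument for $z_k$ is the same.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propising}]
The planes parallel to the first two axes are independent. Thus $Z_k(\bt)$ is a product of $k^{d-2}$ planar terms, and we may assume $d=2$.

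\emph{Step 1: an Ising partition function.} For a finite set of rows $\Gamma$ and $s\ge0$, let
\[
\Xi_s(b,\Gamma)=\sum_x\mu_P(x)^2e^{s\chi(x)}.
\]
The sum is over configurations on $[0,b)\times\Gamma$, and $\chi(x)$ is the number of changes of $x$. Write $\Xi_s(b,m)$ when $\Gamma=[0,m)$. Reversing all signs in the odd columns preserves $\mu_P$, and gives
\begin{equation}\label{expand}
\Xi_s(b,\Gamma)=4^{-b|\Gamma|}\sum_x\prod_{\text{vertical}}(1+\theta^{\dist(u,v)}x_ux_v)^2\prod_{\text{horizontal}}e^{s/2}\Big(\cosh\frac s2+x_ux_v\sinh\frac s2\Big).
\end{equation}
The first product is over consecutive sites $u,v$ of the region in the same column. The second is over horizontally adjacent sites.

Every factor is a polynomial in the spins with nonnegative coefficients and constant term at least one. The sum over $x$ of any monomial is nonnegative. So, as in Griffiths' inequality \cite{G}, increasing a coefficient cannot decrease \eqref{expand}. It follows that $\Xi_s(b,\Gamma)\le\Xi_s(b,|\Gamma|)$, and that $\Xi_s(b,m)$ is supermultiplicative in each variable. Hence
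\begin{equation}\label{press}
\Xi_s(b,\Gamma)\le e^{b|\Gamma|F},\qquad\text{where }F=\lim_{m\to\infty}m^{-2}\log\Xi_s(m,m).
\end{equation}

We have $(1+\theta x_ux_v)^2=(1-\theta^2)e^{Jx_ux_v}$ with $J=\log\frac{1+\theta}{1-\theta}$. Therefore $F=\log\frac{1-\theta^2}4+\frac s2+\Psi(s/2,J)$, where $\Psi$ is the limiting logarithm of the partition function, per site, of the square-lattice Ising model. For couplings $J_1,J_2\ge0$, Onsager's formula \cite{O} states that
\[
\Psi(J_1,J_2)=\log2+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big[\cosh2J_1\cosh2J_2-\sinh2J_1\cos u-\sinh2J_2\cos v\big]\,du\,dv.
\]
Since $(1-\theta^2)^2\cosh2J=1+6\theta^2+\theta^4$ and $(1-\theta^2)^2\sinh2J=4\theta(1+\theta^2)$, the number $F$ equals $F_\theta(s)$ as defined in \eqref{ons}.

\emph{Step 2: the zero.} The function $\Psi$ is Lipschitz, so $F_\theta(s)$ is jointly continuous. By the monotonicity in \eqref{expand}, the function
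\[
F_\theta(s)-s/2-\log(1+\theta^2)
\]
is nondecreasing in both $s$ and $\theta$. Direct computation gives $F_\theta(0)=\log\frac{1+\theta^2}2<0$ and $F_0(s)=\log\frac{1+e^s}4$. Thus there is a unique zero $s(\theta)>0$. It is continuous and strictly decreasing in $\theta$, and $s(0)=\log3$. Keeping only one constant configuration in \eqref{expand} gives $F_\theta(s)\ge s+2\log\frac{1+\theta}2$. Hence $s(\theta)\to0$ as $\theta\to1$.

From now on $s=s(\theta)$. Since $\Hs\le H_2(f_*\mu_P)$, two inequalities remain to be proved.

\emph{Step 3: $\Hs\ge s$.} In the notation of Lemma~\ref{lemslice}, \eqref{press} gives
\[
y(\Omega_j)\le e^{-s\sum_ra_{j,r}}\,\Xi_s(b,\Gamma_j)\le e^{-s\sum_ra_{j,r}}.
\]
By parts (ii) and (iii) of that lemma, $Z_k(\bt)\le e^{-sk^2+o(k^2)}$ uniformly in $\bt$.

\emph{Step 4: $H_2(f_*\mu_P)\le s$.} We have $\Xi_s(m,m)=e^{o(m^2)}$. Classify the configurations on $[0,m)^2$ by the numbers of changes in their $m$ rows. There are at most $m^m$ classes. So some class $\Omega$, with $a$ changes in total, satisfies
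\[
y(\Omega)\ge e^{-sa-o(m^2)}.
\]
Since $y(\Omega)\le(1-\eta)^{m^2}$, we have $a\ge cm^2$ for large $m$.

Different rows of this class may have different numbers of changes. We equalize them by staggering the tiles. Use the tiles
\[
(jm,\ j+lm)+[0,m)^2,\qquad 0\le j<m\lceil k/a\rceil,\quad l\in\Z,
\]
that meet one of the rows in $[0,k)$. Fill each with an arbitrary element of $\Omega$. Every row in $[0,k)$ crosses these tiles at each of the $m$ relative heights exactly $\lceil k/a\rceil$ times. It therefore has at least $k$ changes.

There are at most $m\lceil k/a\rceil(k/m+2)$ tiles. Remove a frame of width $O(\log m)$ from each, and apply \eqref{glue} and \eqref{suff}. We obtain
\[
-\log Z_k(\bz)\le m\lceil k/a\rceil(k/m+2)\big(sa+o(m^2)\big).
\]
Divide by $k^2$, let $k\to\infty$, and then let $m\to\infty$. This gives $H_2(f_*\mu_P)\le s$.
\end{proof}

\end{document}
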